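# Predicting the Optimum Chosen by the Physarum Dynamic for Semi-Definite Programming Is EXPTIME-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a positive linear program has several optima, the Physarum dynamics with a strictly feasible start selects one by minimizing an entropy. Its choice can therefore be approximated in polynomial time. We ask which optimum is selected by the extension of the dynamics to Semi-Definite Programming (SDP). We prove that computing the limit to polynomially many bits is EXPTIME-hard, so that, unconditionally, no polynomial-time algorithm does it. In the hard instances the cost matrix and the starting point are both the identity, and the SDP is a linear program with some redundant $2\times2$ blocks. The optimal set is an explicit, exponentially short segment, and the limit is hard to locate within a constant fraction of that segment. For this class of SDPs, predicting the state at a time given in binary is EXPTIME-complete.

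## 1 Introduction

The slime mold Physarum polycephalum adapts the width of its tubes to the flow they carry. This behavior was modeled by a differential equation in [1], and a directed variant of the model solves positive linear programs [2, 3]. Karrenbauer, Kamkari and Sharifi [4] extended it to the positive SDP

$$\min\{tr(CX) : tr(A_\ell X)=b_\ell\ \ \forall \ell,\ X\succeq0\},\qquad C\succ0. \tag{1}$$

For $X\succ0$ their dynamic is

$$\dot X=Q(X)-X,\qquad Q(X)=\tfrac12\sum_\ell p_\ell\,(C^{-1}A_\ell X+XA_\ell C^{-1}), \tag{2}$$

where the multipliers $p_\ell$ make $Q(X)$ satisfy the linear constraints. Their four convergence conditions all hold when $C^{-1}$ is feasible and $X(0)=C^{-1}$, and their augmented solver starts this way. Both [4] and its expanded version [5] ask whether (2) reaches an optimum. We ask *which* optimum it reaches.

For linear programs the answer is known.

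**Theorem 1.1.** *[3] Let $C=X(0)=I$ be feasible and let all $A_\ell$ be diagonal. Then $X(t)$ is the feasible diagonal matrix minimizing $t\,tr(X)+\sum_i(X_{ii}\ln X_{ii}-X_{ii})$, and it converges to an optimum.*

The limit thus minimizes the entropy term over the optimal face, and the ellipsoid method gives $q$ bits of it in time polynomial in $q$ and the input size. We show that no efficiently computable description exists once $2\times2$ blocks are allowed.

The closest results we know of give PSPACE-hardness. They concern the optimum found by Dantzig's simplex rule [6], online gradient descent [7], and robust prediction for polynomial vector fields [8]. Such results exclude polynomial time only conditionally. Moreover, a bounded simulation that tolerates errors of size $2^{-poly}$ can be followed in polynomial space, so going further calls for much higher accuracy. Purpose-built polynomial differential equations can simulate time-bounded Turing machines [9], but here the vector field is dictated by an SDP with polynomially many bits.

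Several ingredients have precedents. Path dependence in the geometry of (2) is known from matrix factorization [10, 11] and is related to Uhlmann's holonomy [12]. Keeping a stack in the digits of a real number follows Moore [13]. Designing an optimization path through the logarithms of its coordinates follows the tropical central paths of [14], and we generate fast oscillations by folding, as in [15].

Section 2 states the results. Section 3 studies the update problem and shows how a $2\times2$ block stores a stack. Section 4 builds the SDP, and Sections 5 and 6 analyze its trajectory. Section 7 gives the matching algorithm and some consequences.

## 2 Main Results

When the data are block diagonal, (2) preserves block-diagonal matrices, and we let $X$ range over these only. Put

$$M(x,y)=\begin{pmatrix}1+x&y\\y&1-x\end{pmatrix}.$$

We call a rational instance **polyhedral** if the following hold:

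- $C=I$, and $I$ is feasible.
- All blocks have size one or two. We call the blocks of size one **scalar entries**.
- The linear constraints force each $2\times2$ block to equal a non-empty sum $\sum_i z_iE_i$. Here the $z_i$ are scalar entries, and each $E_i$ is a positive multiple of some $M(x,y)$ with $|x|+|y|\le\frac12$.

The semi-definite constraints on the $2\times2$ blocks are then redundant, so an optimum can be found by linear programming. Unless stated otherwise, $X(0)=I$.

**Theorem 2.1.** *Fix a language in EXPTIME. From a word $w$ one can compute in polynomial time a polyhedral instance, a rational $\sigma>0$ and an integer $t_*$, written in binary, such that:*

*(i) The optimal set is a segment, parameterized by $X_{11}\in[0,\sigma]$.*

*(ii) $X(t)$ exists for all $t\ge0$ and converges to a point of this segment.*

*(iii) For all $t_*\le t\le\infty$, we have $X_{11}(t)\ge0.7\sigma$ if $w$ is in the language, and $X_{11}(t)\le0.55\sigma$ otherwise.*

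**Theorem 2.2.** *Given a polyhedral instance, a rational $t\ge 0$ in binary and $q$ in unary, one can compute $X(t)$ to $q$ bits in exponential time.*

The idea behind Theorem 2.1 is as follows. Moving a $2\times2$ block around a triangle contracts the ratio of two scalar entries toward a fixed value, which pushes a bit on a stack. Moving it backwards applies the inverse map, which pops the bit. Each pop magnifies errors, so exponentially many steps need doubly exponential accuracy. The dynamic supplies this accuracy itself: after exponential time its entries are separated by doubly exponential factors, and a small entry can read a large one almost without disturbing it. Two groups of stacks take turns being the small one, so that each can control the other.

## 3 The Update Problem

In this section we rewrite (2) for polyhedral instances, bound its speed, and describe the stack.

### 3.1 Equations of motion

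Let $G_X(Z)=\frac12(XZ+ZX)$ and let $\mathcal L$ be the span of the $A_\ell$. From a feasible start, (2) says that $\dot X\in\mathcal L^\perp$ and

$$tr\big(E\,(G_X^{-1}\dot X+I)\big)=0\qquad\text{for all }E\in\mathcal L^\perp. \tag{3}$$

Taking $E=\dot X$ gives $-\frac{d}{dt}tr(X)=tr(\dot X\,G_X^{-1}\dot X)$. Hence, if $X$ is $n\times n$, every scalar entry $z$ satisfies

$$z\le n,\qquad \int \dot z^2/z\,dt\le n. \tag{4}$$

On a scalar entry, $G_X^{-1}\dot X$ equals $\frac d{dt}\ln z$. Write a $2\times2$ block as $Y=\mu M(x,y)$ and call $(x,y)$ its **shape**. Since $G_Y^{-1}\dot Y=(\dot\mu/\mu)I+G_M^{-1}\dot M$, for a fixed matrix $E$ we get

$$\int_0^t tr(E\,G_Y^{-1}\dot Y)=tr(E)\ln\mu+H_E, \tag{5}$$

where $H_E$ is the integral of a fixed smooth 1-form along the path of the shape.

Write $G_M^{-1}\dot M=\begin{pmatrix}S_0+S_1&S_2\\S_2&S_0-S_1\end{pmatrix}$. Then $S_0+xS_1+yS_2=0$, $S_1+xS_0=\dot x$ and $S_2+yS_0=\dot y$. Solving for $S_1$ shows that the form for $E=diag(1,-1)$ is $2\omega$, where

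$$\omega=dx+x\,\frac{x\,dx+y\,dy}{1-x^2-y^2},\qquad d\omega=\frac{y\;dx\wedge dy}{1-x^2-y^2}. \tag{6}$$

### 3.2 Bounding the update

Let $\Pi_XZ$ be the minimizer of $tr((Z-A)X(Z-A))$ over $A\in\mathcal L$. For feasible $X$ we have $Q(X)=G_X\Pi_XI$.

**Lemma 3.1.** *For a polyhedral instance, $X(t)$ exists and is positive definite for all $t\ge0$. There is a number $B\le2^{poly(\text{input size})}$ that bounds $\|\Pi_{X(t)}\|$ and $|\dot z/z|$ for every scalar entry $z$.*

*Proof.* Let $S$ have coordinates $S_0,S_1,S_2$ as above. On a block $\mu M(x,y)$,

$$tr(SXS)=2\mu\,(S_0^2+S_1^2+S_2^2+2xS_0S_1+2yS_0S_2).$$

As $|x|+|y|\le\frac12$, this is a non-negative combination of the squares of $S_0,S_1,S_2,S_0\pm S_1$ and $S_0\pm S_2$ (compare [17]). So $\Pi_XZ$ solves a weighted least-squares problem for a rational linear system that does not depend on $X$.

The unique solution of such a problem is a convex combination of the solutions of the non-singular square subsystems [16]. Cramer's rule now bounds $\Pi_X$, and hence also $G_X^{-1}\dot X=\Pi_XI-I$. Thus no scalar entry vanishes in finite time, and the blocks stay positive definite. The trace is bounded, so the solution is global. □

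### 3.3 A stack in a block

Let $k$ be large and $\lambda=2^{-k}$. Consider the **home point** $(s/2,0)$, which depends on a parameter $s$, and the four constant points

$$K_{a,1}=(a/4,\,1/4),\qquad K_{a,2}=(a/4,\,1/8),\qquad a\in\{0,1\}.$$

An **edge** joins two points $K,K'$ of the square $|x|+|y|\le\frac12$, one of which may be the home point. Let the shape be $(1-u)K+uK'$ with $0\le u\le1$, and impose

$$\frac{2\,ds}{1-s^2}+\lambda\omega=0. \tag{7}$$

For $|s|\le\frac45$ this is an equation $ds/du=\lambda\,\Xi(s,u)$, where $\Xi$ and its first derivatives are $O(1)$. Its solution from $u=0$ to $u=1$ defines the **edge map**. On $[-\frac34,\frac34]$ this map is 2-Lipschitz and moves points by $O(\lambda)$. The reversed edge gives exactly the inverse map.

Let $F_a$ be the composition of the edge maps along home $\to K_{a,1}\to K_{a,2}\to$ home. Give the empty stack any **code** $s_0$ with $|s_0|\le0.01$, and regard its top bit as 0. Pushing $a$ applies $F_a$ to the code $4^k$ times. Popping $a$ therefore corresponds to $4^k$ reversed loops.

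**Lemma 3.2.** *The code of a stack with top bit $a$ is within $0.01$ of $a/2$. During a push, or a pop of the top bit of a non-empty stack, $s$ stays in $[-0.1,0.6]$.*

*Proof.* By (7),

$$F_a(s)-s=-\tfrac\lambda2(1-s^2)\oint\omega+O(\lambda^2),$$

where the integral is over the triangle with $s$ frozen. This triangle has signed area $-(a/2-s)/32$, and its centroid has height $\frac18$. By (6) and Stokes' theorem,

$$F_a(s)=s+\lambda\,\delta_a(s)\,(a/2-s)+O(\lambda^2),$$

with $\delta_a$ between two positive constants. So the iterates stay within $O(\lambda)$ of the interval between the initial value and $a/2$. After $\lambda^{-2}$ iterations they are within $O(\lambda)$ of $a/2$. The claims for pushes follow by induction on the height of the stack. A pop retraces the corresponding push. □

## 4 Construction of the SDP

We first turn the computation into a circuit of maxima and then turn the circuit into an SDP. From now on, $\lesssim$ hides a factor polynomial in $k$, and $k$ exceeds a sufficiently large constant.

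### 4.1 The machine

Our language is decided in exponential time by a deterministic machine with two binary stacks that never pops an empty stack. We build $w$ into its finite control, encode the initial state by zeros, and let the machine idle after halting. Choose $k\ge|w|$, polynomial in $|w|$, so that it halts in fewer than $2^k$ steps.

We simulate it with $N$ initially empty stacks, called **registers**, in two groups:

- Group 1 contains the two stacks and one register for each bit of the state.
- Group 0 contains a copy register for each register of group 1, and the **answer register**.

The registers other than the answer register are called **ordinary**.

There are $2^k$ rounds. In each, group 0 acts first. Every copy register pushes the top bit of its original, and the answer register pushes 1 if the state is accepting and 0 otherwise. Then group 1 performs one step of the machine, using the copies, and pushes the new state.

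Each operation is thus "push $a$", "pop $a$" or nothing, and "pop $a$" is issued only when $a$ is on top. The operation is determined by the $O(\log k)$ top bits of the ordinary registers of the *other* group. At the end, the answer register shows the answer.

### 4.2 The circuit

A **gate** outputs the maximum of two rational affine functions of the inputs and of earlier gates. Minima and the clamp $[\,\cdot\,]$ to $[0,1]$ can be expressed with gates. The inputs are a **phase** $\theta\in[0,5]$ and a **reading** $\rho_R\in[-3,3]$ for each ordinary register $R$.

Let $\|y\|$ denote the distance from a real number $y$ to the integers. Since $\|2y\|=\min(2\|y\|,1-2\|y\|)$, a function $\|2^j\theta-const\|$ needs only $O(j)$ gates.

For $g\in\{0,1\}$ put $y_g=\|2^k\theta-\frac14-\frac g2\|$. The **windows** of group $g$ are the $2^k$ intervals in $[1,2]$ on which $y_g\le\frac18$. The windows of the two groups alternate, starting with group 0. Define

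$$\phi_g=[\tfrac32-4y_g],\qquad \chi_g=\max\big(0,\ \min(2^{-k}(\tfrac18-y_g),\ \theta-1,\ 2-\theta)\big).$$

Then $\phi_0+\phi_1=1$, and $\phi_g=1$ on the windows of $g$. The function $\chi_g$ is the distance to the complement of those windows.

Put $\psi=2^{3k+2}\theta$. Each window consists of $4^k$ unit intervals of $\psi$ with integer endpoints. For $j=1,2$ let

$$\pi_j=\max\big(0,\ 3-8\|\psi-\tfrac{2j+1}8\|\big),\qquad \pi_{j,g}=\min\big(\pi_j,\ \min(3,2^{3k+5}\chi_g)\big).$$

The inner minimum is computed by iterating $x\mapsto\min(3,2x)$. As $\pi_j\le8\|\psi\|$, we have $\pi_{j,g}=\pi_j$ on the windows of $g$, and $\pi_{j,g}=0$ elsewhere.

Consider a register of group $g$. Evaluate the Boolean indicators of its operations on the numbers $[3\rho_R-1]$ of the other group, using $\min$, $\max$ and $1-x$. This gives values $push_a,pop_a\in[0,1]$, which are exactly right when every reading is within $\frac13$ of the corresponding top bit. The four **controls** of the register are

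$$d_{a,j}=-1+\max\big(\min(\pi_{j,g},\,3\,push_a),\ \min(\pi_{3-j,g},\,3\,pop_a)\big)\in[-1,2]. \tag{8}$$

We arrange that $\phi_0,\phi_1,\min(\theta,3)$ and all controls are values of gates. Gates that depend only on $\theta$ are **clock gates**. Every other gate is a **control gate** of one group $g$. It uses only $\theta$, clock gates, control gates of $g$, and readings of group $1-g$.

Number the gates $i=1,2,\dots$ in order of evaluation, and let $V_i$ be their values. Choose an integer $P\ge k$ with $P\lesssim1$ that bounds the number of gates, the sum of the absolute coefficients of each affine function, and all $|V_i|$. Put

$$D=10P^2,\qquad U=2^{P^2}.$$

### 4.3 The entries

Each gate gets two variables, which share one **port**. Each register gets six variables $v_+,v_-,v_{a,j}$, each with its own port. We write $o(v)$ for the port of $v$, and $\bar o$ for the sum of the variables with port $o$. There are two extra variables, $\zeta$ and $\eta$, and the letter $v$ never denotes these.

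Each port has a **base** $f_o(\theta)$ and a **signal** $\Sigma_o$. Their sum will be the logarithm of the port, up to a common scale.

| Port of | $f_o$ | $\Sigma_o$ |
|---|---|---|
| clock gate $i$ | $-D-3Pi$ | $V_i$ |
| $v_\pm$, ordinary register of group $g$ | $-2D$ | $-2D\phi_g$ |
| control gate $i$ of group $g$ | $-2D-3Pi$ | $V_i-2D\phi_{1-g}$ |
| $v_{a,j}$, ordinary register of group $g$ | $-4D$ | $d_{a,j}-2D\phi_{1-g}$ |
| $v_\pm$, answer register | $-7D(4-\theta)$ | $0$ |
| $v_{a,j}$, answer register | $-28D$ | $d_{a,j}+7D\min(\theta,3)$ |

By the first and third rows, each $V_i$ is a linear combination of signals of gate ports. Substituting these combinations defines coefficients $r_{v,o}$ and bases $f_v$ as follows.

- For a register variable $v$, write $\Sigma_{o(v)}=\sum_or_{v,o}\Sigma_o$ as a sum over gate ports. Set $f_v=f_{o(v)}$.
- The signal of a gate is the maximum of two expressions $l_v(\theta)+\sum_or_{v,o}\Sigma_o+\sum_Rr_{v,R}\rho_R$, one for each of its variables $v$. Here $l_v$ is affine and $o$ runs over earlier gate ports, with clock gates evaluated first. Set $f_v=f_{o(v)}+2l_v$. For the ports $o_\pm$ of the variables $v_\pm$ of $R$, set $r_{v,o_\pm}=\pm Ur_{v,R}$.

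All other $r_{v,o}$ are zero. We say that $v$ **reads** $o$ if $r_{v,o}\ne0$. Since $|V_i|\le P$, the table gives, for all inputs in their ranges,

$$f_{o(v)}+\Sigma_{o(v)}\le f_o+\Sigma_o-P\qquad\text{whenever $v$ reads }o. \tag{9}$$

The value of a port is the linear form

$$o=\bar o-2\sum_vr_{v,o}\,v+k_o\zeta, \tag{10}$$

where $k_o$ makes the coefficients sum to one. The terms after $\bar o$ are its **load**. Their coefficients are $\lesssim U$ in absolute value.

The variables $v$, the variable $\zeta$ and the ports are called **cells**. The four **answer cells** are $v_\pm$ of the answer register and their ports, which equal $v_\pm$.

For a cell $z\ne\zeta$ with $f_z=f_z^0+f_z^1\theta$, put $\alpha_z=-Uf_z^0$ and $\beta_z=-U^{-3}f_z^1$. Let $\tau_z=1+2\lambda$ for register variables and $\tau_z=1$ for all other cells. Define $\alpha_\zeta$ and $\beta_\zeta$ by

$$\sum_z\alpha_z=-\tfrac12,\qquad \sum_z\beta_z=\sum_z\tau_z.$$

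Then $\beta_\zeta\ge1$ and all $|\alpha_z|\lesssim U$. For $z\ne\zeta$ we have $\alpha_z\ge U$ and $|\beta_z|\lesssim U^{-3}$.

The matrix $X$ has the following diagonal blocks:

- All cells, with $X_{11}$ being $v_+$ of the answer register.
- The three entries $h_\pm=1\pm(\frac12+\sum_z\alpha_zz)$ and $h_0=1+\sum_z(\beta_z-\tau_z)z$.
- For each register, the block
$$Y_R=\eta E_0+\lambda\Big(v_+M(\tfrac12,0)+v_-M(-\tfrac12,0)+\sum_{a,j}v_{a,j}M(K_{a,j})\Big).$$
Here $E_0$ makes $Y_R=I$ when all variables equal one. Thus $E_0=(1-6\lambda)M(K_0)$ with $K_0=O(\lambda)$.
- The entry $\eta$, and $2N+1$ copies of $1+\nu(1-\eta)$, where $(2N+1)\nu=1+N\,tr(E_0)-U^{-2}$.

So $X$ is an injective affine function of the variables, and $X=I$ when they all equal one. Take linear equations for its image as the constraints, and let $C=I$. This instance is polyhedral and can be computed in polynomial time.

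**Lemma 4.1.** *The optimal set is the segment on which $v_++v_-=\sigma:=1/(112DU)$ in the answer register and all other variables vanish.*

*Proof.* Up to a constant, $tr(X)=\sum\beta_zz+U^{-2}\eta$. Put $\hat\beta_z=\beta_z+\alpha_z/(4U^4)$. For $z\ne\zeta$ this equals $-f_z(4)/(4U^3)$. Hence $\hat\beta_z=0$ on the answer cells, and $\hat\beta_z>0$ on all other cells, including $\zeta$.

The constraint $h_-\ge0$ says $\sum\alpha_zz\le\frac12$. Therefore

$$\sum\beta_zz+U^{-2}\eta\ \ge\ \sum\hat\beta_zz+U^{-2}\eta-\frac1{8U^4}\ \ge\ -\frac1{8U^4}.$$

Equality holds exactly on the stated segment, because $\alpha_z=28DU$ on the answer cells. The segment is feasible. □

### 4.4 The integrated dynamic

Along the trajectory define

$$\kappa=\ln\frac{h_+}{h_-},\qquad c=U\kappa,\qquad\theta=\frac t{U^4\kappa},\qquad \rho_R=\frac1\kappa\ln\frac{o_+}{o_-},\qquad s_R=\frac{v_+-v_-}{v_++v_-}.$$

We use $\theta$ and $\rho_R$ only when $\kappa\ge1$. Note that

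$$\sum_z\alpha_zz=\tanh(\kappa/2)-\tfrac12,\qquad\text{and hence}\qquad\sum_zz\lesssim\zeta+1/U. \tag{11}$$

For each cell put

$$L_z=\ln z+\alpha_z\kappa+\beta_zt+(\beta_z-\tau_z)\ln h_0.$$

For $z\neq\zeta$ we have $\alpha_z\kappa+\beta_zt=-cf_z(\theta)$. For a register variable with coefficient $\lambda E$ in $Y_R$, put $J_v=\lambda(2\ln\mu_R+H_E)$, as in (5). For gate variables put $J_v=0$.

Integrating (3) in the direction $\partial X/\partial v$ gives $\sum_z(\partial z/\partial v)L_z+J_v=0$, that is,

$$L_v+L_{o(v)}+J_v=2\sum_or_{v,o}L_o. \tag{12}$$

The direction of $\zeta$ gives $\sum_z(\partial z/\partial\zeta)L_z=0$. We add all these equations, first with weights one and then with the variables as weights:

$$\sum_zL_z+\sum_vJ_v=0, \tag{13}$$

$$\sum_zzL_z+\sum_vvJ_v=0. \tag{14}$$

The direction of $\eta$ gives

$$\ln\eta+\sum_R\big(tr(E_0)\ln\mu_R+H_{E_0,R}\big)-(2N+1)\nu\ln(1+\nu(1-\eta))=-t/U^2. \tag{15}$$

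Finally, subtracting the equations (12) for $v_+$ and $v_-$ gives

$$4\,\mathrm{artanh}\,s_R+2\lambda\int\omega=\ln\frac{o_-}{v_-}-\ln\frac{o_+}{v_+}. \tag{16}$$

This is the stack equation (7), up to the loads.

## 5 The Sizes of the Entries of $X(t)$

Put $t_1=U/\lambda$. In this section we show that the entries follow the table under the following **Running Conditions (RC)**, and that these conditions hold at time $t_1$.

(RC.1) $|\ln(o/\bar o)|\le\frac12$ for every port, and $|\ln h_0|\le1$.

(RC.2) $1\le\kappa\le2+t/U^4$ and $\theta\le5$.

(RC.3) $|J_v|\le c/10$ for all $v$, and $|s_R|\le\frac34$ for all $R$.

**Lemma 5.1.** *Let $t\ge t_1$. Suppose that positive values of the cells and of $h_0$, and real values of $\kappa$ and the $J_v$, satisfy (12), (13) and (RC.1) to (RC.3). They need not satisfy (10) or the definitions of $h_0,\kappa,J_v$. Then:*

*(i) $|\ln\bar o-c(f_o+\Sigma_o)|\le c/10$ for every port, with the signals evaluated at $\theta$ and the $\rho_R$.*

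*(ii) Each term of the load of $o$ is at most $e^{-c}\bar o$ in absolute value.*

*(iii) All cells except the answer cells are at most $e^{-c}$. If $\theta\le\frac72$, so are the answer cells.*

*Proof.* The conditions give $|\rho_R|\le\ln7+1<3$, and $\ln z=cf_z+L_z+O(1)$ for $z\ne\zeta$.

Let $o$ be a gate port. By (12), its two variables satisfy

$$\ln v=cf_o+2\Big(c\,l_v+\sum_{o'}r_{v,o'}L_{o'}\Big)-L_o+O(1).$$

Both $\max_v\ln v$ and $cf_o+L_o$ equal $\ln\bar o+O(1)$. Hence

$$L_o=\max_v\Big(c\,l_v+\sum_{o'}r_{v,o'}L_{o'}\Big)+O(1).$$

The two ports of a register $R$ contribute exactly $c\,r_{v,R}\rho_R$ to the sum. The coefficients on gate ports have absolute sum at most $P^5$. By induction over the gates, $L_o=c\Sigma_o+O(P^{5P+1})$, and this error is $o(U)$.

For a register variable, (12) now gives $2\ln v=2c(f_{o(v)}+\Sigma_{o(v)})-J_v+o(U)$. This proves (i). It also shows that $|\ln z|\lesssim c$ for all $z\ne\zeta$.

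Equation (13) reads $\sum_z\ln z=\kappa/2-t\sum_z\tau_z-\sum_vJ_v$. By (RC.2), $c\le3\lambda t$, so $\ln\zeta\le-c/(4\lambda)$. This is far below the logarithm of every other cell. Now (ii) follows from (i) and (9), and (iii) follows from the table. □

**Lemma 5.2.** *At time $t_1$ the running conditions hold. Moreover $|s_R|\lesssim\lambda$, and all the integrals $H$ in Section 4.4 satisfy $|H|\lesssim\sqrt\lambda$.*

*Proof.* We first show that the blocks hardly move. Consider an initial part of $[0,t_1]$ on which $\eta\ge\frac12$ and all $|J_v|\le1$. Equation (14) reads

$$\sum_zz(\ln z+\beta_zt)+\kappa\big(\tanh(\kappa/2)-\tfrac12\big)+(h_0-1)\ln h_0+\sum_vvJ_v=0.$$

The second term is at least $-1$ and the third is non-negative. Also $|\beta_z|t\le1$ for $z\ne\zeta$. Hence $t\zeta\lesssim1$. By (4) and (11), the total mass $m=\sum_zz$ satisfies $m\lesssim1/(1+t)+1/U$, so $\int m\,dt\lesssim1/\lambda$.

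Each shape has speed $\lesssim\lambda(\sum_v|\dot v|+m|\dot\eta|)$. By (4) and Cauchy–Schwarz, its path has length $\lesssim\sqrt\lambda$. Thus $|H|\lesssim\sqrt\lambda$.

In (15) we have $\mu_R=\eta+O(\lambda n)$, and both $\ln\eta$ and $-\ln(1+\nu(1-\eta))$ have the sign of $\eta-1$. It follows that $|\ln\eta|\lesssim\sqrt\lambda$, and then that $|J_v|\lesssim\lambda$. By continuity these bounds hold on all of $[0,t_1]$.

It remains to locate the cells at time $t_1$. Keep the actual values of the $J_v$, and choose parameters

$$\ln(o/\bar o)\in[-\tfrac12,\tfrac12]\ \text{ for each port},\qquad\kappa\in[1,2],\qquad\ln h_0\in[-1,1].$$

Solve (12) in the following order: clock gates, the $v_\pm$, control gates, the $v_{a,j}$. At each port the equations prescribe the products $v\bar o$, whose sum is $\bar o^2$. So there is a unique positive solution, and it is continuous in the parameters. Then solve (13) for $\zeta$.

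The result satisfies the running conditions, since $|\ln(v_+/v_-)|\le\frac12+o(1)$. Now recompute the parameters from these variables, using the definitions of Sections 4.3 and 4.4. By Lemma 5.1 the new values are $o(1)$, $\ln3+o(1)$ and $o(1)$, respectively. Brouwer's theorem therefore gives a fixed point. It is a solution of (12) and (13) that respects the definitions of the entries and has positive cells and positive $h_\pm,h_0$.

For fixed $t$ and $J$, these equations prescribe the gradient, with respect to the variables $v$ and $\zeta$, of $\sum(z\ln z-z)$ taken over the cells and $h_\pm,h_0$. This function is strictly convex, so the fixed point is the actual state. Finally, (16) and Lemma 5.1(ii) give $|s_R|\lesssim\lambda$. □

## 6 Convergence of the Dynamic

We now show that the running conditions persist and that the registers carry out the computation.

**Lemma 6.1.** *The running conditions and the bounds $|H|\le U$ hold for all $t\ge t_1$. Once $\theta\ge2$, the value $s$ of the answer register is within $0.02$ of $a/2$, where $a$ is the answer bit. This value converges as $t\to\infty$.*

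*Proof.* Work on the maximal interval starting at $t_1$ on which these inequalities hold. We show that they hold strictly, so that the interval is unbounded.

*The phase.* Lemma 5.1 and (11) make (RC.1) strict. They also give $\kappa\ge\ln3-o(1)>1$, since only $\alpha_\zeta$ is negative. The answer cells are at most $n$, so Lemma 5.1(i) gives $\theta\le\frac92$.

If $\theta\le\frac72$, all cells are at most $e^{-U}$. Then $\kappa=\ln3+o(1)$, and Lemma 3.1 gives $|\dot\kappa|\lesssim UBe^{-U}$. Since $\ln B\lesssim1$ and $t=O(U^4)$, we get $\dot\theta>0$. So the phase increases until it passes $\frac72$, and it never returns. If $\theta>\frac72$, then $\kappa<t/U^4$. Hence (RC.2) is strict.

Put $\varepsilon(t)=e^{-c/2}$. Since $c\ge\max(U,\,t/(5U^3))$,

$$\int B\varepsilon\,dt\le20U^3Be^{-U/4}\le e^{-U/5}. \tag{17}$$

*The path of a shape.* The shape of $Y_R$ is an average of $K_0$, the home point and the $K_{a,j}$. The weights are proportional to $(1-6\lambda)\eta$, $\lambda(v_++v_-)$ and $\lambda v_{a,j}$. Call a point **negligible** if its normalized weight is at most $\varepsilon$.

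By Lemma 5.1 and $tr(X)\le n$, we have $|\ln\mu_R|\lesssim c$. Since $t/U^2=Uc\theta$, equation (15) gives

$$\ln\eta\le-Uc/2\qquad\text{when }\theta\ge1. \tag{18}$$

So $K_0$ is negligible from then on.

In the table, $f+\Sigma$ for $v_{a,j}$ exceeds that for $v_\pm$ by at most $d_{a,j}$, with equality in the windows of the register's group. By Lemma 5.1(i), a point whose value of $f+\Sigma$ is at least 1 below that of another point is negligible. Outside the windows all four controls equal $-1$, whatever the readings are. All $K_{a,j}$ are then negligible.

Suppose that the circuit selects "push $a$" throughout a window. Then $d_{a,j}=\pi_j-1$, and the other two controls equal $-1$. As $\psi$ modulo 1 runs through $[0,\frac38]$, $[\frac38,\frac58]$ and $[\frac58,1]$, all points are negligible except, respectively,

$$\{\text{home},K_{a,1}\},\qquad\{K_{a,1},K_{a,2}\},\qquad\{K_{a,2},\text{home}\}.$$

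At the ends of these intervals only one point is not negligible. For "pop $a$" the order is reversed. If no operation is selected, only the home point remains.

*One stage.* Call a time interval a **stage** if throughout it all points are negligible except the two ends of one edge, or all except the home point. In the first case, let $u$ be the relative weight of the second end.

By Lemma 3.1, all weights and all non-zero load terms have logarithmic derivatives $O(B)$. So the shape differs from $(1-u)K+uK'$ by $O(\varepsilon)$, and the derivative of this difference is $O(B\varepsilon)$. By Lemma 5.1(ii), the right side of (16) has derivative $\lesssim B\varepsilon$ in absolute value. Differentiating (16) gives

$$|\dot s-\lambda\,\Xi(s,u)\,\dot u|\lesssim B\varepsilon.$$

Let $\hat s$ be the value at $u=0$ of the solution of (7) through the current point $(s,u)$. Then $|d\hat s/dt|\lesssim B\varepsilon$, whether or not $u$ is monotone. By (17), a stage that leads from one end of an edge to the other applies the edge map with error at most $e^{-U/6}$. In a stage at the home point, the same argument gives $|\dot s|\lesssim B\varepsilon$.

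Each $H$ changes by $O(1)$ in a stage. Indeed, in the coordinates $(u,\hat s)$, its 1-form is the differential of a bounded function plus a bounded multiple of $d\hat s$. The remaining error is covered by (17).

*The computation.* The interval from $t_1$ to $\theta=1$ is one stage, on the edge from $K_0$ to the home point. At its end $|s_R|\lesssim\lambda$, and we take this value as the code of the empty stack. There are $O(8^k)$ further stages per register.

We claim that at the end of each stage, $s_R$ differs from its ideal value in Section 3.3 by at most

$$2^{O(8^k)}e^{-U/6}=o(1). \tag{19}$$

We argue by induction over the windows. During a window of group $g$, the other group is at home. By Lemma 3.2, (19) and $\kappa=\ln3+o(1)$, its readings are within $\frac13$ of its top bits. So the circuit selects the correct operations, and each register of group $g$ traverses the correct edges. Every stage at most doubles the error and adds $e^{-U/6}$. This proves the claim.

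Consequently $|s_R|\le0.6+o(1)$, $|H|=O(8^k)<U$ and $|J_v|\lesssim\lambda c$. All inequalities are therefore strict. After $\theta=2$ the answer register stays at home, so by (17) the total variation of its $s$ is at most $e^{-U/6}$. Lemma 3.2 completes the proof. □

*Proof of Theorem 2.1.* Part (i) is Lemma 4.1, and existence is Lemma 3.1.

Since $\theta\le5$, we have $\kappa\ge t/(5U^4)\to\infty$. By Lemma 5.1(iii) and (18), every variable other than $v_\pm$ of the answer register tends to zero. By (11), $v_++v_-\to\sigma$. As $s$ converges, (ii) follows.

Put $t_*=U^5$. For $t\ge t_*$ we have $\kappa\ge U/5$, so $\theta>\frac72$ and $v_++v_-=(1+o(1))\sigma$. Hence $X_{11}/\sigma=(1+s)/2+o(1)$, which is within $0.02$ of $\frac12+\frac a4$. This proves (iii). □

## 7 Algorithm and Consequences

We close with the upper bound and with what the two theorems imply for solvers.

### 7.1 An exponential-time algorithm

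We use the following theorem of Pouly and Graça [18]. Consider a rational polynomial initial value problem of fixed degree in dimension $d$. Suppose that its coefficients, the time $t$ and the solution on $[0,t]$ are bounded by $\Lambda$. Then the solution at time $t$ can be computed to $q$ bits in time $poly(\Lambda,q,\text{input size})^d$.

*Proof of Theorem 2.2.* Let $\hat X$ be $X$ with every block rescaled so that its trace equals its size. Put $\Gamma=G_{\hat X}^{-1}$, $\Pi=\Pi_X$, $S=I-\Pi I$ and $Z=G_{\hat X}S$, with all operators acting on block-diagonal matrices.

If $\mathcal A$ is the constraint map, with redundant rows removed, then $\Pi=\mathcal A^*(\mathcal AG_X\mathcal A^*)^{-1}\mathcal AG_X$. Differentiating, and using $G_X^{-1}G_{\dot X}=-\Gamma G_Z$, gives

$$\dot X=-G_XS,\qquad\dot\Pi=-\Pi\,\Gamma G_Z\,(1-\Pi),\qquad\dot\Gamma=-\Gamma\,G_{d\hat X/dt}\,\Gamma.$$

Here $d\hat X/dt=-Z+\frac12tr(Z)\hat X$ on each $2\times2$ block, and $d\hat X/dt=0$ on scalar entries.

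This is a polynomial system in $(X,\hat X,\Pi,\Gamma)$ of fixed degree and polynomial dimension, with rational initial values. We have $tr(X)\le n$ and $\|\Pi\|\le B$. The shapes stay in the square $|x|+|y|\le\frac12$, so $\hat X$ and $\Gamma$ are bounded as well. The cited theorem gives the claim. □

### 7.2 Consequences

**Corollary 7.1.** *For polyhedral instances started at $I$:*

*(i) There is an $\epsilon>0$ such that no algorithm computes $q$ bits of $\lim X(t)$ in time $O(2^{(\text{input size}+q)^\epsilon})$, even under the promise that the limit exists and is optimal.*

*(ii) No algorithm does so in polynomial space, unless PSPACE = EXPTIME.*

*(iii) Given rationals $t\ge0$ and $\sigma>0$ in binary, the promise problem of distinguishing $X_{11}(t)\ge0.7\sigma$ from $X_{11}(t)\le0.55\sigma$ is EXPTIME-complete.*

*Proof.* In Theorem 2.1, polynomially many bits of the limit decide membership. For (i), apply the theorem to a language in EXPTIME that cannot be decided in time $O(2^{|w|})$. The time hierarchy theorem provides one. Part (ii) is immediate, and (iii) combines Theorems 2.1 and 2.2. □

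Part (ii) covers every discretization of (2) that stores only polynomially many digits, however many steps it takes.

The hardness of the limit also holds for the large starting points of [4, Conjecture 7.1]. Since $Q$ is invariant under positive scaling of $X$, the trajectory from $\xi I$ is

$$\big(1+(\xi-1)e^{-t}\big)\,X\Big(\ln\frac{e^t+\xi-1}{\xi}\Big).$$

It has the same limit for every $\xi>0$.

With $C=I$ our optimal segment is exponentially short. Dividing the two entries $v_\pm$ of the answer register by $\sigma$ gives an equivalent instance with diagonal $C$ and $X(0)=C^{-1}$. For such instances it is EXPTIME-hard to approximate one entry of the limit within the constant $0.05$. We do not prove EXPTIME-hardness at constant absolute accuracy with $C=I$. Our upper bound concerns finite times, and we leave open whether the limit itself can always be computed in exponential time.

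## References

[1] A. Tero, R. Kobayashi, and T. Nakagaki, "A mathematical model for adaptive transport network in path finding by true slime mold," *Journal of Theoretical Biology*, vol. 244, 2007.

[2] A. Johannson and J. Zou, "A slime mold solver for linear programming problems," in *Computability in Europe*, 2012.

[3] D. Straszak and N. K. Vishnoi, "On a natural dynamics for linear programming," arXiv:1511.07020, 2015.

[4] A. Karrenbauer, H. Kamkari, and M. Sharifi, "A Physarum inspired dynamic to solve semi-definite programming," preprint.

[5] Y. Gao, H. Kamkari, A. Karrenbauer, K. Mehlhorn, and M. Sharifi, "Physarum inspired dynamics to solve semi-definite programs," arXiv:2111.02291.

[6] J. Fearnley and R. Savani, "The complexity of the simplex method," in *STOC*, 2015.

[7] V. Chatziafratis, T. Roughgarden, and J. R. Wang, "On the computational power of online gradient descent," in *COLT*, 2019.

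[8] O. Bournez, "One polynomial field for every Euler step and the flow: Polynomial dynamics for P and PSPACE," arXiv:2610.40025, 2026.

[9] O. Bournez, D. S. Graça, and A. Pouly, "Polynomial time corresponds to solutions of polynomial ordinary differential equations of polynomial length," *Journal of the ACM*, vol. 64, 2017.

[10] S. Gunasekar, B. Woodworth, S. Bhojanapalli, B. Neyshabur, and N. Srebro, "Implicit regularization in matrix factorization," in *NIPS*, 2017.

[11] Z. Li, T. Wang, J. D. Lee, and S. Arora, "Implicit bias of gradient descent on reparametrized models: On equivalence to mirror descent," in *NeurIPS*, 2022.

[12] A. Uhlmann, "Parallel transport and 'quantum holonomy' along density operators," *Reports on Mathematical Physics*, vol. 24, 1986.

[13] C. Moore, "Unpredictability and undecidability in dynamical systems," *Physical Review Letters*, vol. 64, 1990.

[14] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig, "Log-barrier interior point methods are not strongly polynomial," *SIAM Journal on Applied Algebra and Geometry*, vol. 2, 2018.

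[15] M. Telgarsky, "Benefits of depth in neural networks," in *COLT*, 2016.

[16] A. Ben-Tal and M. Teboulle, "A geometric property of the least squares solution of linear equations," *Linear Algebra and its Applications*, vol. 139, 1990.

[17] A. Forsgren, "On linear least-squares problems with diagonally dominant weight matrices," *SIAM Journal on Matrix Analysis and Applications*, vol. 17, 1996.

[18] A. Pouly and D. S. Graça, "Computational complexity of solving polynomial differential equations over unbounded domains," *Theoretical Computer Science*, vol. 626, 2016.
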